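# Complex ℓ₁ minimization with an incoherent matrix is at best 2/3-Hölder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the reals, the minimum ℓ₁-norm solutions of an underdetermined system depend on the data in a Lipschitz way. We show that over the complex numbers this fails for *every* $n\times p$ matrix, $p>n$, with unit columns and coherence at most $(n\log p)^{-1/3}/100$. It also fails for every such underdetermined system whose matrix has restricted isometry constant at most $1/2$ at an order at least $3\cdot10^4(n\log p)^{2/3}$.

For these matrices and all small $\delta$, some perturbation of size $\delta$ inside the unit ℓ₁ ball moves the solution set by more than $\delta^{2/3}/30$ in Hausdorff distance. This already happens at scales $\delta$ that are only polynomially small in $n$. The exponent $2/3$ is optimal, since almost every matrix satisfies a matching upper bound, with a constant depending on the matrix.

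**Keywords:** ℓ₁ minimization, complex basis pursuit, coherence, Hölder continuity, lower bounds.

## 1 Introduction

### 1.1 Sparse recovery with complex data

Let $A\in\mathbb C^{n\times p}$ have columns $a_1,\dots,a_p$, with $p>n$. For $y\in\operatorname{Im}A$, let $\Phi(y)$ be the set of solutions of

$$\min_{x\in\mathbb C^p}\|x\|_1\quad\text{subject to}\quad Ax=y. \tag*{$\mathrm P_1(y)$}$$

This is the form of basis pursuit used with Fourier measurements. We say that $A$ satisfies **(U)** if $\Phi(y)$ is a single point $\varphi(y)$ for every $y\in\operatorname{Im}A$. Our question is how regularly the solutions depend on the data.

**Definition 1.** The *modulus of continuity* of $A$ is

$$\omega_A(\delta)=\sup\big\{\operatorname{dist}(z,\Phi(Ax')):\ z\in\Phi(Ax),\ \|x\|_1,\|x'\|_1\le1,\ \|x-x'\|_1\le\delta\big\},$$

where distances are measured in ℓ₁.

Thus $\omega_A$ measures the Hausdorff distance between solution sets. Under (U) it is the usual modulus of $x\mapsto\varphi(Ax)$ on the unit ball.

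**Notations.** We write $\langle u,h\rangle=\sum_j\bar u_jh_j$ and $V=\operatorname{Ker}A$. The restriction of $h$ to a set of indices $I$ is $h_I$, and $e_j$ is a coordinate vector. Products, moduli and exponentials of vectors are taken entrywise. Logarithms are natural. The set of all minimizers is $\mathcal K=\{x:x\in\Phi(Ax)\}$.

### 1.2 State of affairs

#### 1.2.1 Real scalars

Dossal [5] introduced a generic condition (UC) on a real matrix that makes every minimizer unique. His Theorem 2 states that $\varphi$ is then globally Lipschitz. Even without uniqueness, the real solution set is Lipschitz in Hausdorff distance, because the problem is a linear program [9]. See [14] for recent polyhedral extensions. So the real analogue of $\omega_A(\delta)$ is $O(\delta)$ for every matrix.

#### 1.2.2 Compressed sensing

Recovery guarantees based on coherence [4] or restricted isometry [2] have essentially the same form over $\mathbb R$ and $\mathbb C$. They compare a minimizer with a sparse or nearly sparse vector. They do not give a modulus of continuity between two arbitrary minimizers, as Dossal's theorem does.

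#### 1.2.3 Sums of Euclidean norms

The complex ℓ₁ norm is a group norm with groups of size two, and it is not polyhedral. Lipschitz behaviour of the sections of a convex set under *all* linear maps characterizes polyhedra [13], so one expects some bad matrices.

For group norms, Fadili, Nghia and Tran [7] prove a recovery rate $O(\sqrt\delta)$ at a unique minimizer. Nghia, Pham and Vo [12] characterize the points where the rate is linear. Their Example 3.4 is a real $3\times4$ group problem where it is not, and the exponent $2/3$ can be read from their computation. For the penalized problem with a positive parameter, local uniqueness implies local Lipschitz continuity [3, 11].

These results leave open whether a well-designed complex sensing matrix can have a Lipschitz decoder.

### 1.3 Contributions

Our hypothesis concerns the quantity

$$\mu=\mu(A)=\max_{h\in V\setminus\{0\}}\frac{\|h\|_\infty}{\|h\|_1},$$

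which is at most the coherence when the columns have unit norm. The main result is the following lower bound.

**Theorem 1.** *Suppose that $p>n$ and*

$$\mu(A)\le\frac1{100\,(n\log p)^{1/3}}. \tag{1}$$

*For every $0<\delta_0\le(1000n)^{-3}$ there is $\delta\in[\delta_0^8,\delta_0]$ such that*

$$\omega_A(\delta)>\frac{\delta^{2/3}}{30}. \tag{2}$$

*Moreover, (2) holds for all sufficiently small $\delta>0$.*

No randomness, genericity or uniqueness is assumed. Taking $\delta_0=(30\Lambda)^{-3}$ shows that every amplification factor $\Lambda\ge34n$ is exceeded at some scale $\delta\ge(30\Lambda)^{-24}$.

**Corollary 1.** *The conclusions of Theorem 1 hold if $p>n$ and either*

1. *the columns have unit norm and $\max_{j\ne l}|\langle a_j,a_l\rangle|\le(n\log p)^{-1/3}/100$; or*
2. *$\frac12\|x\|_2^2\le\|Ax\|_2^2\le\frac32\|x\|_2^2$ for all $S$-sparse $x$, where $S\ge3\cdot10^4(n\log p)^{2/3}$.*

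For large $n$, this covers the spikes-and-sines dictionary, every union of two or more mutually unbiased bases, and every redundant equiangular tight frame. It also applies to real incoherent matrices acting on complex data.

The next result complements Theorem 1 by showing that its exponent cannot be lowered.

**Theorem 2.** *If $A$ satisfies (U) and any $n$ of its columns are independent, then $\omega_A(\delta)\le C_A\delta^{2/3}$. Almost every complex matrix satisfies these two assumptions.*

**Corollary 2.**

1. *Let $A$ have independent standard complex Gaussian entries, with $p>n$ and $\log p=o(n^{1/5})$. With probability tending to one as $n\to\infty$, the best Hölder exponent of $\varphi$ on bounded sets is exactly $2/3$.*
2. *Assume (1) and (U). For every $\gamma>0$, the unique minimizer of $\frac12\|y-Ax\|_2^2+\gamma\|x\|_1$ is not a globally Lipschitz function of $y$.*

### 1.4 Relation to prior work

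Theorem 1 shows that Dossal's Lipschitz theorem cannot be extended to complex data for any matrix satisfying (1), whatever condition replaces (UC). The closest negative results known to me concern particular problems: the example in [12], and the discontinuity of the geometric median at degenerate configurations [6]. I know of no earlier lower bound valid for all incoherent or all restricted isometry matrices. Corollary 2 also shows that the local theorems of [3, 11] cannot be made global under (1) and (U).

Several ingredients are borrowed.

- The quantity $\mu$ goes back to [4], and its dual form (7) is used in [8].
- Section 3.3 enlarges a support by columns on which a dual vector is largest. This follows the idea of Dossal's algorithm *SupportExtension*.
- The polygonal paths of Section 3.2 are a quantitative form of the argument behind Nagumo's invariance theorem [10].

The result has three limitations. Condition (1) requires $n$ to be large, and I do not know how far it can be weakened, although $A=(2\ \ 1)$ shows that some hypothesis is needed. If (U) fails, Theorem 1 concerns solution sets and does not exclude a regular tie-breaking rule. Finally, the unstable vectors may have up to $n+1$ nonzero entries, so there is no conflict with stable recovery of sparse vectors.

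## 2 Geometric insight

### 2.1 The torus of phases

Whether $x$ belongs to $\mathcal K$ depends only on its support and its phases. A real support carries finitely many sign patterns, whereas a complex support carries a connected torus of them.

For a set $I$ and $\theta\in\mathbb R^I$, define the *defect*

$$g(\theta)=\max\big\{\operatorname{Re}\langle e^{i\theta},h_I\rangle-\|h_{I^c}\|_1:\ h\in V,\ \|h\|_1\le1\big\}\in[0,1].$$

By Lemma 1 below, a vector with support $I$ and phases $\theta$ is a minimizer exactly when $g(\theta)=0$. For $j\in I$, put

$$G_j(\theta)=\max_{t\in\mathbb R}g(\theta+te_j).$$

The functions $g$ and $G_j$ are 1-Lipschitz for $\|\cdot\|_\infty$, and $G_j$ does not depend on $\theta_j$.

**Definition 2.** A pair $(I,\theta)$ with $1\le|I|\le n+1$ is *flexible* if $G_j(\theta)=0$ for every $j\in I$. A set $I$ is *balanced* if

$$\|h_I\|_1-\|h_{I^c}\|_1\le\frac{\|h\|_1}{100n}\qquad\text{for all }h\in V. \tag{3}$$

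Flexibility means that any one phase can be changed arbitrarily without leaving $\mathcal K$. Balance is equivalent to $g\le1/(100n)$ on the whole torus. The obstruction to regularity is a flexible pair whose support is not balanced.

The following picture explains the exponent. It is not used in the proofs. Slide a coordinate circle on which $g=0$ until the defect on it reaches a small value $g_0$. Typically $g$ is then positive on an arc of length about $\sqrt{g_0}$. Give the corresponding entry of $x$ the modulus $g_0$. Rotating it into the arc changes the data by about $g_0^{3/2}$, but moves the minimizer by about $g_0$.

### 2.2 Example: the geometric median

Let $V$ be spanned by $\mathbf 1=(1,\dots,1)$, with $p=n+1\ge5$ odd. Then $\varphi(Ax)=x-z\mathbf 1$, where $z$ is the geometric median of the planar points $x_1,\dots,x_p$. This median is unique because $p$ is odd. The defect is

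$$g(\theta)=\frac1p\Big(\Big|\sum_{j\in I}e^{i\theta_j}\Big|-(p-|I|)\Big)_+.$$

Take $|I|=(p+1)/2$ and let the $e^{i\theta_j}$ be the $|I|$-th roots of unity. After one phase is changed, the sum has modulus at most $2\le p-|I|$. So the pair is flexible. The vector $h=\mathbf 1$ violates (3).

Proposition 1 below and Theorem 2 therefore show that the median of an odd number $p\ge5$ of planar points has Hölder exponent exactly $2/3$ on bounded sets.

## 3 The obstruction and its sharpness

Theorem 1 follows from two propositions. The first holds for any matrix with $p>n$.

**Proposition 1.** *If some flexible pair has an unbalanced support, then the conclusions of Theorem 1 hold.*

**Proposition 2.** *Under (1), some flexible pair has an unbalanced support.*

### 3.1 Strategy of proof

For Proposition 1, we show that if (2) fails throughout a range of scales, then flexibility approximately survives the rotation of one phase. Rotating the phases in turn covers the torus, so the support is balanced.

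For Proposition 2, we suppose that every flexible pair has a balanced support, and we enlarge a support in rounds. Each round loses at most half of a margin of optimality. However, balance of the enlarged support forces the margin to have been twice as large as required. The rounds could then continue forever, which is impossible.

One sampling lemma is proved in the appendix. We start with an elementary fact.

**Lemma 1.** *Let $x$ have support $I$ and phases $\theta$, and put $u=e^{i\theta}$. For $k\in V$,*

$$\|x+k\|_1-\|x\|_1\ \ge\ \sum_{l\in I}\Big(|x_l+k_l|-\operatorname{Re}\bar u_l(x_l+k_l)\Big)-g(\theta)\|k\|_1. \tag{4}$$

*Each term of the sum is nonnegative, so $g(\theta)=0$ implies $x\in\mathcal K$. Conversely, if $z\in\mathcal K$ has nonzero entries with phases $\theta$ on $I$, then $g(\theta)=0$, whatever its entries outside $I$.*

*Proof.* The left side of (4) equals the displayed sum plus $\operatorname{Re}\langle u,k_I\rangle+\|k_{I^c}\|_1$. Apply the definition of $g$ to $-k$.

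For the converse, let $h\in V$. The right derivative of $t\mapsto\|z-th\|_1$ at $0$ is nonnegative, and it is at most $-\operatorname{Re}\langle u,h_I\rangle+\|h_{I^c}\|_1$. ∎

### 3.2 If the modulus is small, flexible pairs have balanced supports

Put $\varepsilon=\delta_0^{2/3}\le(1000n)^{-2}$ and $s=\varepsilon^4$. Suppose that the first conclusion of Theorem 1 fails, that is,

$$\omega_A(\delta)\le\delta^{2/3}/30\qquad\text{for all }\delta\in[\varepsilon^{12},\varepsilon^{3/2}]. \tag{5}$$

Fix a set $I$ of size $m$, where $1\le m\le n+1$.

**Lemma 2.** *Assume (5). If $g(\theta)=0$ and $G_j(\theta)\le\varepsilon$, then $g(\theta+te_j)\le t^2+s^2$ for all $t\in\mathbb R$.*

*Proof.* Suppose not, and choose $t$ maximizing $g(\theta+te_j)-t^2$. Write $\theta^+=\theta+te_j$, $u=e^{i\theta^+}$ and $g_0=g(\theta^+)$. Then

$$t^2+\varepsilon^8<g_0\le\varepsilon.$$

Let $h$ attain the maximum defining $g(\theta^+)$. The smooth function

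$$\tau\mapsto\operatorname{Re}\langle e^{i(\theta+\tau e_j)},h_I\rangle-\|h_{I^c}\|_1-\tau^2$$

lies below $g(\theta+\tau e_j)-\tau^2$ and equals it at $\tau=t$. It is therefore stationary at $t$, which gives $\operatorname{Im}(\bar u_jh_j)=2t$.

Set $\lambda_j=g_0$ and $\lambda_l=(|h_l|+1/m)/3$ for $l\in I\setminus\{j\}$. The vectors $x=\lambda e^{i\theta}$ and $x^+=\lambda u$, supported on $I$, lie in the unit ℓ₁ ball. Also $x\in\mathcal K$ and

$$\|x-x^+\|_1\le g_0|t|\le g_0^{3/2}.$$

For $r>0$ and $|w|\le r/2$ we have $|r-w|\le r-\operatorname{Re}w+(\operatorname{Im}w)^2/r$. Applying this to each entry in $I$ gives

$$\Big\|x^+-\frac{g_0}{14}h\Big\|_1-\|x^+\|_1\le-\frac{g_0^2}{14}+\frac{g_0^2}{196}\Big(\sum_{l\in I\setminus\{j\}}\frac{|h_l|^2}{\lambda_l}+\frac{4t^2}{g_0}\Big)\le-\frac{g_0^2}{28},$$

since the bracket is at most $3+4$.

By (4), every $x^++k\in\Phi(Ax^+)$ therefore satisfies $\|k\|_1\ge g_0/28$. As $\sqrt{g_0}\le10^{-3}$,

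$$\operatorname{dist}(x,\Phi(Ax^+))\ge g_0/28-g_0^{3/2}>g_0/30.$$

This contradicts (5) at $\delta=g_0^{3/2}$. ∎

**Lemma 3.** *Assume (5). If $g(\theta)=0$ and $G_j(\theta)\le\varepsilon$, there is $\theta'$ with*

$$g(\theta')=0\qquad\text{and}\qquad\|\theta'-\theta-se_j\|_\infty\le\varepsilon s/30.$$

*Proof.* Put $\theta^+=\theta+se_j$. By Lemma 2, $g(\theta^+)\le2s^2$.

Let $x=e^{i\theta}/m\in\mathcal K$ and $x^+=e^{i\theta^+}/m$. Their distance is at most $\delta=s/m$. Since $m\le\varepsilon^{-1/2}$, this $\delta$ lies in the range of (5). Hence there is $x^++k\in\Phi(Ax^+)$ with

$$\|k\|_1\le\delta+\delta^{2/3}/30\le\delta^{2/3}/20,\qquad\text{so that}\qquad m\|k\|_1\le\varepsilon^{5/2}/20.$$

In particular, the entries of $x^++k$ on $I$ have modulus at least $1/(2m)$. Let $\theta'$ be their phases, chosen with $\|\theta'-\theta^+\|_\infty\le\pi$. Lemma 1 gives $g(\theta')=0$.

Apply (4) to $x^+$ and $k$. Its left side is nonpositive. Using $1-\cos a\ge2a^2/\pi^2$ on $[-\pi,\pi]$, we obtain, for every $l\in I$,

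$$\frac{(\theta'_l-\theta^+_l)^2}{\pi^2m}\le2s^2\|k\|_1.$$

Thus $|\theta'_l-\theta_l^+|\le\varepsilon^{5/4}s\le\varepsilon s/30$. ∎

*Proof of Proposition 1.* Assume (5), and call the passage from $\theta$ to $\theta'$ in Lemma 3 a *$j$-move*. We first show that

$$g(\theta)=0\ \text{ and }\ G_j(\theta)\le\varepsilon/2\quad\Longrightarrow\quad G_j(\theta)\le\varepsilon/4. \tag{6}$$

Perform successive $j$-moves from $\theta$. After $r\le2\pi/s$ moves, the current point is within $r\varepsilon s/30\le0.21\varepsilon$ of $\theta+rse_j$. Its value of $G_j$ is therefore below $\varepsilon$, so the next move is allowed. It follows that every point $\theta+te_j$, $0\le t<2\pi$, is within $0.21\varepsilon+s\le\varepsilon/4$ of a zero of $g$. This proves (6).

Call $\theta$ *good* if $g(\theta)=0$ and $G_l(\theta)\le\varepsilon/4$ for all $l\in I$. Every move is allowed at a good point. A move changes $\theta$, and hence each $G_l$, by at most $2s\le\varepsilon/4$. By (6), it leads to another good point.

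Now let $(I,\theta)$ be flexible, so that $\theta$ is good. Given $\tau\in[0,2\pi)^I$, perform $\lfloor\tau_j/s\rfloor$ $j$-moves for each $j\in I$ in turn. We end at a zero of $g$ whose distance from $\theta+\tau$ is at most

$$s+0.21\,m\varepsilon\le n\varepsilon\le\frac1{100n}.$$

So $g\le1/(100n)$ everywhere, and $I$ is balanced. Under the hypothesis of the proposition, (5) must therefore fail for every admissible $\delta_0$.

Finally, the set of $\delta>0$ satisfying (2) is defined by a first-order formula in real polynomial inequalities. By the Tarski–Seidenberg theorem [1], it is a finite union of points and intervals. It accumulates at $0$, so it contains an interval $(0,\delta_1)$. ∎

### 3.3 If $A$ is incoherent, some flexible pair has an unbalanced support

Any $n+1$ columns are dependent, so $\mu\ge1/(2n)$. Together with (1), this forces $n\ge290$, and hence $\mu\le1/500$.

The following lemma is proved in the appendix.

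**Lemma 4.** *Assume (1). Let $J$ be an ordered set of at most $3n$ indices. For $j\in J$, let $|u_j|=1$ and $0\le\nu_j\le3\mu$, with $\sum_J\nu_j=1$. Then there is $T\subset J$ with $\sum_T\nu_j\ge12\mu$ such that every initial segment $T'$ of $T$ satisfies*

$$|\langle u_{T'},f_{T'}\rangle|\le\|f\|_1/5\qquad\text{for all }f\in V.$$

*Proof of Proposition 2.* Suppose that every flexible pair has a balanced support.

If $I$ is balanced, then $\|f_{I^c}\|_1\ge0.495\|f\|_1$ for all $f\in V$. In particular, the columns indexed by $I$ are independent, and $|I|\le n$. For such an $I$ and a vector $u_I$ with unimodular entries, define the *margin* $\eta\le1$ by

$$1-\eta=\max\{\operatorname{Re}\langle u_I,h_I\rangle:\ h\in V,\ \|h_{I^c}\|_1=1\}.$$

The empty set is balanced and has margin $1$. We shall extend any balanced set carrying phases of margin $\eta\ge10\mu$ to a strictly larger one with the same property. This contradicts $|I|\le n$.

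**Step 1: choice of new indices.** Let $h$ attain the maximum above. The vector $-\sum_Ih_la_l$ is a convex combination of the points $(h_j/|h_j|)a_j\in\mathbb R^{2n}$, where $j\notin I$ and $h_j\ne0$. By Carathéodory's theorem, we may keep $h_I$ unchanged and assume that $J=\operatorname{supp}(h)\setminus I$ has at most $2n+1$ elements.

Since $V$ is a complex subspace, $|\langle u_I,f_I\rangle|\le(1-\eta)\|f_{I^c}\|_1$ on $V$. The Hahn–Banach theorem gives $w\in\mathbb C^{I^c}$ with

$$\|w\|_\infty\le1-\eta,\qquad\langle u_I,f_I\rangle=-\langle w,f_{I^c}\rangle\quad(f\in V).$$

For $j\in J$, put $u_j=-h_j/|h_j|$. Taking $f=h$ shows that $w_j=(1-\eta)u_j$ on $J$.

Balance gives $\|h\|_1\le3$, so the weights $\nu_j=|h_j|$ are at most $3\mu$. Let $T\subset J$ be the set given by Lemma 4. It is nonempty.

**Step 2: $I\cup T$ is balanced, with margin at least $\eta/2$.** Add the elements of $T$ one at a time. Let $T'$ be a nonempty initial segment of $T$, and put $L=I\cup T'$. By induction, $L$ without its last added element is balanced. Hence $|L|\le n+1$, and for $f\in V$,

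$$\|f_{L^c}\|_1\ge(0.495-\mu)\|f\|_1\ge\tfrac25\|f\|_1.$$

Consequently,

$$\begin{aligned}
\operatorname{Re}\langle u_L,f_L\rangle&=-\operatorname{Re}\langle w_{L^c},f_{L^c}\rangle+\eta\operatorname{Re}\langle u_{T'},f_{T'}\rangle\\
&\le(1-\eta)\|f_{L^c}\|_1+\tfrac\eta5\|f\|_1\\
&\le(1-\eta/2)\|f_{L^c}\|_1.
\end{aligned}$$

Changing one phase of $u_L$ increases the left side by at most

$$2\mu\|f\|_1\le5\mu\|f_{L^c}\|_1\le\tfrac\eta2\|f_{L^c}\|_1.$$

So $L$ with these phases is flexible. By our supposition it is balanced, and its margin is at least $\eta/2$. This completes the induction.

**Step 3: the margin was at least $20\mu$.** Apply (3) to the set $I\cup T$ and the vector $h$. We know that $\|h_I\|_1\ge1-\eta$, $\|h_{I^c}\|_1=1$ and $\|h_T\|_1\ge12\mu$. Therefore

$$24\mu-\eta\le\|h_{I\cup T}\|_1-\|h_{(I\cup T)^c}\|_1\le\frac3{100n}\le\mu.$$

Hence $\eta\ge20\mu$. By Step 2, the larger balanced set $I\cup T$ has margin at least $10\mu$, as required. ∎

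This proves Theorem 1.

### 3.4 Proof of Theorem 2

Let $Q=\{u\in\operatorname{Im}A^*:\|u\|_\infty\le1\}$. By the usual optimality condition, $x\in\mathcal K$ if and only if $x=|x|u$ for some $u\in Q$, called a certificate. Below, $C$ denotes constants depending only on $A$.

Under (U), for all $u\in Q$ and $\rho\in\mathbb R^p$,

$$\|\rho\|_1\le C\Big(\|A(\rho u)\|_2+\sum_j|\rho_j|(1-|u_j|)\Big).$$

Indeed, suppose the right side vanishes. Then $\rho$ is supported on $J=\{j:|u_j|=1\}$. For small $t$, the vectors $\mathbf 1_Ju$ and $(\mathbf 1_J+t\rho)u$ are minimizers with the same data, so $\rho=0$. Compactness and homogeneity give the constant.

Let $x,x'\in\mathcal K$ lie in the unit ball, with certificates $u,u'$. Put

$$h=x-x',\quad\Delta=\|h\|_1,\quad d=\|Ah\|_2,\quad\lambda=|x|+|x'|,\quad E=\sum_j\lambda_j|u_j-u_j'|^2.$$

Write $h=\rho u+\sigma$, where $\rho=|x|-|x'|$ and $\sigma=|x'|(u-u')$. Then $|\rho_j|(1-|u_j|)\le|\sigma_j|$ and $\|\sigma\|_1\le\sqrt{2E}$. Hence

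$$\Delta\le C(d+\sqrt E).$$

Let $L$ index the $n$ largest entries of $\lambda$, and let $\lambda_*$ be the smallest of these. The columns in $L$ form a basis, and $|h_j|\le\lambda_*$ outside $L$. Hence

$$\Delta\le C(d+\lambda_*).$$

It follows that either $\Delta\le Cd$, or both $\sqrt E\ge\Delta/C$ and $\lambda_*\ge\Delta/C>0$.

In the second case, choose $v$ supported on $L$ with $Av=Ah$, so that $\|v\|_2\le Cd$. We have $|u_j-u'_j|^2\le2-2\operatorname{Re}\bar u_ju'_j$, and $u-u'$ is orthogonal to $V$. Therefore

$$E\le2\operatorname{Re}\langle u-u',h\rangle=2\operatorname{Re}\langle u-u',v\rangle\le Cd\sqrt{E/\lambda_*}.$$

This gives $\Delta^{3/2}\le Cd$. The same bound holds in the first case, since $\Delta\le2$. As $x\mapsto\varphi(Ax)$ preserves the unit ball, we obtain $\omega_A(\delta)\le C_A\delta^{2/3}$.

It remains to prove that (U) holds almost everywhere, since the independence assumption clearly does. Fix unit vectors $b_1,\dots,b_p$. By Sard's theorem, for almost every $r\in(0,\infty)^p$ and every nonempty $J$, the vector $(r_j^2)_{j\in J}$ is a regular value of

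$$z\in\mathbb C^n\mapsto(|\langle b_j,z\rangle|^2)_{j\in J}.$$

Take $a_j=b_j/r_j$. Regularity says that for every $u\in Q$, the vectors $u_ja_j$ with $|u_j|=1$ are independent over $\mathbb R$. Two minimizers with the same data share a certificate, so their difference gives a real relation among these vectors. They must therefore coincide. Fubini's theorem, in polar coordinates for each column, finishes the proof. ∎

### 3.5 Proofs of the corollaries

For $h\in V$, the identities $\langle a_j,Ah\rangle=0$ give

$$\mu\le\max_{j\ne l}\frac{|\langle a_j,a_l\rangle|}{\|a_j\|_2^2}.$$

This proves the first case of Corollary 1.

For the second case, split $h\in V$ into consecutive blocks $h^0,h^1,\dots$ of $S$ entries, in order of decreasing modulus. The standard estimate of [2] gives

$$\|h\|_\infty\le\|h^0\|_2\le\sqrt3\sum_{i\ge1}\|h^i\|_2\le\sqrt{3/S}\,\|h\|_1,$$

which implies (1).

For a Gaussian matrix and $j\ne l$, conditioning on $a_j$ gives

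$$\mathbb P\big(|\langle a_j,a_l\rangle|>t\|a_j\|_2^2\big)=\mathbb E\,e^{-t^2\|a_j\|_2^2}=(1+t^2)^{-n}.$$

Thus $\mathbb P(\mu>t)\le p^2(1+t^2)^{-n}$. When $t$ is the right side of (1) and $\log p=o(n^{1/5})$, this tends to zero. Theorems 1 and 2 give the first part of Corollary 2.

For the second part, all penalized minimizers have the same image under $A$ and belong to $\mathcal K$, as in [5, Theorem 3]. By (U), the minimizer $x_\gamma(y)$ is unique. Since $x_{t\gamma}(ty)=t\,x_\gamma(y)$, a global Lipschitz constant for one $\gamma$ would serve for every $\gamma$. But $x_\gamma(y)\to\varphi(y)$ as $\gamma\to0$ for $y\in\operatorname{Im}A$. So $\varphi$ would be Lipschitz, contrary to Theorem 1. ∎

## Appendix – Proof of Lemma 4

Each coordinate functional on $(V,\|\cdot\|_1)$ has norm at most $\mu$. By the Hahn–Banach theorem, there is a matrix $B\in\mathbb C^{p\times p}$ with

$$|B_{jl}|\le\mu\quad\text{for all }j,l,\qquad Bf=f\quad\text{for all }f\in V. \tag{7}$$

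We first check that $\mu\log p\le1/50$.

- If $p<2n$, then $\log^2p\le2n$, and the bound follows from (1).
- If $p\ge2n$, the top left $2n\times2n$ block of $B$ fixes a subspace of dimension at least $n$. Its squared Frobenius norm is therefore at least $n$, so $4n\mu^2\ge1$. Hence $\mu\log p\le4n\mu^3\log p\le4\cdot10^{-6}$.

Put $q=24\mu\le0.048$. Let $(\xi_j)_{j\in J}$ be independent Bernoulli variables of mean $q$, and let $T=\{j:\xi_j=1\}$. The sum $\sum_T\nu_j$ has mean $q$ and variance at most $3\mu q$. By Chebyshev's inequality, it is at least $q/2=12\mu$ with probability at least $1/2$.

For an initial segment $J'$ of $J$ and an index $l\le p$, set

$$Z_{J',l}=\sum_{j\in J'}(\xi_j-q)\,\bar u_jB_{jl}.$$

Its real and imaginary parts are sums of independent centred variables bounded by $\mu$, with total variance at most $v=72n\mu^3$. Bernstein's inequality bounds the probability that such a sum exceeds $t$ in absolute value by

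$$2\exp\Big(-\frac{t^2}{2v+2\mu t/3}\Big).$$

For $t=1/10$ this is at most $2p^{-6}$, because

$$\big(200v+\tfrac{20}3\mu\big)\log p\le0.0144+\tfrac2{15}<\tfrac16.$$

There are at most $2p^2$ such sums. So with probability at least $1-4p^{-4}>1/2$, all the $|Z_{J',l}|$ are at most $\sqrt2/10$.

Fix an outcome in which both events occur. Every initial segment of $T$ has the form $T'=T\cap J'$. By (7), for $f\in V$,

$$|\langle u_{T'},f_{T'}\rangle|=\Big|\sum_lZ_{J',l}f_l+q\langle u_{J'},f_{J'}\rangle\Big|\le\Big(\frac{\sqrt2}{10}+q\Big)\|f\|_1\le\frac{\|f\|_1}5.\qquad∎$$
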